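# Thirty-Two Bits per User Are as Byzantine-Robust as Uncompressed Updates in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning over massive networks needs short messages and resilience to malicious users. Compressed private aggregation (CPA) addresses both with codebooks drawn from seeds that the users may supply, but the dependence of robustness on message length was left open. We ask whether a finite message can be *exactly* as robust as the uncompressed update. For updates in the Euclidean unit ball and a fraction $\alpha<1/2$ of malicious users, the optimal uncompressed bias is $\alpha/(1-\alpha)$. We prove that 32 bits for the entire update attain this value in every dimension, even when the attackers choose their seeds. Two bits fail from dimension eleven onward. We show that the question is equivalent to simulating all measurements on a Euclidean ball with classical communication. We solve that problem with a cost independent of both the dimension and the number of outcomes. A lattice-coded variant comes within any prescribed factor $1+\delta$ of the optimal bias in polynomial time.

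## 1 Introduction

In federated learning (FL), a server repeatedly averages model updates computed by remote users. The updates are long and must be compressed. Some users may also report arbitrary values, which creates a bias that does not vanish as the network grows.

Lang, Shlezinger, D'Oliveira and El Rouayheb [1] proposed CPA, in which each sub-vector of an update is quantized to a lattice point in a sphere and mapped to one bit by a random codebook. The codebook is generated from a seed, which the user may provide. They observe robustness empirically and attribute it to the small number of bits. They suggest that the additional bits of nested CPA increase sensitivity to attacks, and leave this tradeoff for future work.

A server can always discard bits, so the *optimal* robustness can only improve with message length. Its ceiling is the robustness of uncompressed transmission. We ask whether this ceiling is reached at a finite length, and whether that length must grow with the model.

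Existing results bound the cost of compression without removing it. For histograms on $k$ symbols, and against a stronger adversary than ours, Acharya, Sun and Zhang [2] show that $B$-bit messages inflate the manipulation error by about $\sqrt{k/2^B}$. For the Euclidean ball, Cheu, Smith and Ullman [3] give a locally private protocol whose manipulation error is optimal up to logarithmic factors. Abdalla and Chen [4] obtain robust one-bit estimators, also optimal up to logarithmic factors. Paz, Danjou and El Mhamdi [5] compute the robustness coefficient of majority voting on sign vectors.

The closest technical work concerns the classical simulation of quantum measurements. A sender holds $h$ in the unit ball of $\mathbb R^d$. A receiver holds a mean-zero law $\lambda$ on unit vectors and must output $u$ with probability exactly $\lambda(u)(1+\langle h,u\rangle)$. Table 1 lists the known worst-case costs with shared randomness. We know of no earlier bound that is uniform in both the dimension and the number of outcomes.

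**Table 1. Exact simulation with fixed-length messages**

| | Dimension | Outcomes | Bits |
|---|---|---|---|
| Toner and Bacon [6] | 3 | 2 | 2 |
| Renner, Tavakoli and Quintino [7] | 3 | any | 2 |
| Regev and Toner [8] | any | 2 | 3 |
| This paper | any | any | 32 |

Our contributions are the following.

- **Lossless robustness.** One 32-bit encoder solves the simulation problem for every $\lambda$ (Theorem 1). It attains the uncompressed bias for every $\alpha<1/2$ (Theorem 2).
- **Efficient aggregation.** A constant-length message and a seed of $\log_2d+O_\delta(1)$ bits come within a factor $1+\delta$ of that bias in polynomial time (Theorem 3).
- **Converses.** An encoder is lossless only if it solves the simulation problem (Theorem 4). For large $d$ and small $\alpha$, one and two bits lose factors of at least about $\pi/2$ and $\pi/3$ (Theorem 5).

Section 2 sets up the problem, Section 3 describes the schemes, Section 4 proves the results, and Section 5 concludes.

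*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the unit ball of $\mathbb R^d$, and $z_+=\max(z,0)$. We write $\bar\alpha=\alpha/(1-\alpha)$. Constants $C_\delta$ depend only on $\delta$.

## 2 System Model and Preliminaries

### 2.1 Federated Aggregation

We consider one round with $K$ users. User $r$ holds an update $h^r$ in a sphere of known radius, which we scale so that $h^r\in\mathcal B$.

A *$B$-bit encoder* $W$ draws a seed $s$ from a law $\pi$ that does not depend on the update. It then draws a message $m\in\{0,1\}^B$ with probability $W(m\mid s,h)$. The server sees the *report* $y=(s,m)$, whose law is denoted $W_h$. Honest users apply the same encoder independently. As in [1], the seed is ideal shared randomness and is not counted as communication.

### 2.2 Coding Preliminaries

**Fact 1 (Regev and Toner [8]).** *For every $n$ there is a protocol with shared randomness and two bits of one-way communication with the following property. A sender and a receiver holding unit vectors $x,v\in\mathbb R^n$ output signs whose product has mean $\langle x,v\rangle$.*

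Appending the sender's sign gives a three-bit *block for $x$*. From a block, the receiver can compute for any unit $v$ a sign $\sigma(v)\in\{\pm1\}$ with $\mathbb E\sigma(v)=\langle x,v\rangle$.

The lattice variant uses the theorems of Kashin and of Dvoretzky–Milman.

**Fact 2 (see [9, Ch. 5]).** *Let $E$ be a uniformly random subspace of $\mathbb R^D$ of a given dimension. Each statement below holds with probability at least $0.9$.*

*(a) If $\dim E\le 3D/4$, then $\sqrt D\|z\|\le C_0\|z\|_{\ell_1}$ on $E$, where $C_0$ is an absolute constant.*

*(b) Let a norm be bounded above by $\|\cdot\|$ and have mean $M$ on the unit sphere. If $\dim E\le c(\rho)D$, then that norm is at least $(M-\rho)\|\cdot\|$ on $E$. Here $c(\rho)>0$ depends only on $\rho>0$.*

### 2.3 Problem Description

#### 2.3.1 Threat Model

Fix $0<\alpha<1/2$, known to the server. An unknown set of at most $\alpha K$ users is malicious. This set is chosen before the honest reports are drawn. Its members see all honest updates and reports, and then submit arbitrary reports, *including arbitrary seeds*. At least $K_0=\lceil(1-\alpha)K\rceil$ users are honest, and $\bar h$ denotes the average of their updates.

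Local privacy inflates the bias by itself [3]. To isolate the effect of compression we omit randomized response, as does one of the baselines in [1].

#### 2.3.2 Problem Formulation

The risk of an encoder is
$$R_K(W,\alpha)=\inf_{\text{decoders}}\ \sup_{\text{updates, attacks}}\mathbb E\|\hat h-\bar h\|.$$

For upper bounds on expected error we may assume that exactly $K_0$ users are honest. Indeed, $\bar h$ is the mean of the averages over all $K_0$-subsets of honest users, and the users outside such a subset may be regarded as malicious.

Without compression, the server can clip every report to $\mathcal B$ and divide the sum by $K_0$. The error is then at most $\bar\alpha$. Proposition 1 shows that no encoder does better as $K\to\infty$. We seek an encoder with two properties:

- **R1 (Compressed):** $B$ is an absolute constant.
- **R2 (Lossless):** $\lim_{K\to\infty}R_K(W,\alpha)=\bar\alpha$ for every $\alpha<1/2$.

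## 3 Aggregation by Tilted Votes

Like CPA, our server builds histograms and does not reconstruct individual updates. Its histograms count votes for directions.

**Definition 1 (Ballot).** A *ballot* is a finitely supported probability law $\lambda$ on unit vectors with $\sum_u\lambda(u)u=0$. Its *tilt* by $h\in\mathcal B$ is the probability law
$$\lambda_h(u)=\lambda(u)(1+\langle h,u\rangle).$$
An encoder *supports* $\lambda$ if there are measurable functions $M_u^\lambda\ge0$ such that
$$\sum_uM^\lambda_u(y)=1\ \text{ for every report }y,\qquad \int M_u^\lambda\,dW_h=\lambda_h(u)\ \text{ for every }h\in\mathcal B.\tag{1}$$

Thus an honest report becomes a vote with law $\lambda_h$, and a forged report also becomes exactly one vote.

### 3.1 The 32-Bit Scheme

#### 3.1.1 Initialization

Let $A(t)=\frac4\pi\arcsin(t/\sqrt2)$, and define coefficients $c_j$ by
$$1+t=(1+A(t))\Big(1+\sum_{j\ge1}c_jt^j\Big).\tag{2}$$
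Lemma 1 shows that $c=\sum_j|c_j|$ lies in $(0,2/5)$.

The seed has the following independent parts:

- standard Gaussian vectors $g_0,\dots,g_4\in\mathbb R^d$;
- an integer $J$ with $\Pr(J=j)=|c_j|/c$;
- the randomness for nine blocks.

#### 3.1.2 Encoding

The user draws a unit vector $x$ with mean $h$, taking $\pm h/\|h\|$ with probabilities $(1\pm\|h\|)/2$. Any axis may be used when $h=0$. It then sends:

- the five signs $\operatorname{sign}\langle g_i,x\rangle$;
- eight independent blocks for $x$;
- one block for the tensor power $x^{\otimes J}$.

The total is $5+24+3=32$ bits.

#### 3.1.3 Decoding

Let $\xi$ be standard normal and put $\phi(z)=\Pr(|\xi|\le z)$, so that $\phi(z)=0$ for $z\le0$. From a report, the server forms
$$\tilde g_i=\operatorname{sign}\langle g_i,x\rangle\,g_i,\qquad V_u=1+c\operatorname{sign}(c_J)\,\sigma(u^{\otimes J}),$$
where $\sigma$ is read from the last block.

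For a ballot $\lambda$, and a standard Gaussian vector $G$, define
$$f(g)=\sum_u\lambda(u)\phi(\langle u,g\rangle),\qquad f_*(g)=\min\{f(g),f(-g)\},$$
$$F(g)=\Pr\big(f_*(G)\le f_*(g)\big),\qquad w(g)=\frac{4F(g)^3}{f(g)}.$$
Set $w(g)=0$ when $f(g)=0$, and let $\eta=23/(28\cdot255)$.

**Voting.** Let $M_u^\lambda(y)$ be the probability that Algorithm 1 outputs $u$ on report $y$.

> **Algorithm 1: one vote on the ballot $\lambda$**
>
> 1. *Compensation.* Draw $u\sim\lambda$. Output it and stop with probability $\phi(\langle u,\tilde g_0\rangle)\big(\tfrac57V_u-\eta\,w(\tilde g_0)\big)$.
> 2. *Rejection sampling.* For each of the eight blocks for $x$, draw a fresh $u\sim\lambda$. If that block gives $\sigma(u)=1$, output $u$ and stop.
> 3. *Fallback.* Take the first $i\in\{1,2,3,4\}$ maximizing $f_*(g_i)$. Output $u$ with probability $\lambda(u)\phi(\langle u,\tilde g_i\rangle)/f(\tilde g_i)$. If the denominator is zero, output $u\sim\lambda$.

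**Aggregation.** Given a finite family $\mathcal F$ of ballots and a tolerance $\tau$, the server forms
$$\mathcal C=\Big\{h\in\mathcal B:\ \lambda_h(u)\le\frac1{K_0}\sum_{r=1}^KM_u^\lambda(y_r)+\tau\ \text{ for all }\lambda\in\mathcal F,\ u\in\operatorname{supp}\lambda\Big\}.\tag{3}$$
It outputs the center of the smallest ball containing $\mathcal C$, or $0$ if $\mathcal C$ is empty. The choice of $\mathcal F$ and $\tau$ is given in the proof of Theorem 2.

### 3.2 A Lattice-Coded Variant

This variant keeps the sub-vectors and lattice quantizer of CPA, and precedes them with a linear code.

#### 3.2.1 Initialization

Give $\mathcal H=(\mathbb R^L)^N$ the inner product $\frac1N\sum_i\langle z_i,z_i'\rangle$, with norm $\|\cdot\|_{(2)}$. We also use the mutually dual norms
$$\|z\|_{(1)}=\frac1N\sum_i\|z_i\|,\qquad \|z\|_{(\infty)}=\max_i\|z_i\|.$$

Fix $\rho\in(0,1/2)$, and put $\kappa=1+2C_0\rho$ and $\gamma=\kappa+2\rho$. Lemma 3 supplies $L$, $N$ and an orthogonal splitting $\mathcal H=E_0\oplus E_1\oplus E_2$. We identify $E_0$ isometrically with $\mathbb R^d$ and write $P$ for the orthogonal projection onto it.

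#### 3.2.2 Encoding

By convex programming, the user finds $z(h)\in h+E_1$ with $\|z(h)\|_{(\infty)}\le\kappa+\rho$. Its seed is a uniform index $i\in\{1,\dots,N\}$. It sends the unbiased coordinatewise random rounding of $z_i(h)$ to the lattice $(\rho/\sqrt L)\mathbb Z^L$. The message alphabet is the set of lattice points of norm at most $\gamma$.

#### 3.2.3 Decoding

Let $K_0n_i$ be the number of reports with seed $i$, and let $K_0Y_i$ be the sum of their lattice points. Put
$$t_i=(n_i-1/N)_+,\qquad s_0=(NK_0)^{-1/2},\qquad \omega_i=t_i+s_0.$$
The server outputs $P\hat z$, where
$$\hat z=\operatorname*{argmin}_{z\in E_0\oplus E_1}\ \sum_i\frac{\|Y_i-z_i/N\|^2}{\omega_i}.\tag{4}$$
A seed that is reported too often therefore receives less weight.

### 3.3 Discussion

A single block already estimates any one direction of $\bar h$ with bias $\bar\alpha$. This controls the diameter of the set of plausible averages. However, a set of diameter $2\bar\alpha$ can have circumradius close to $\sqrt2\,\bar\alpha$. Ballots with many outcomes control the radius itself.

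Step 2 of Algorithm 1, repeated without limit, would produce exact votes, but any fixed number of trials can fail. The fallback always produces a vote, though with the wrong law. The main point is that Step 1 *subtracts that law in advance*. This is possible with nonnegative probabilities because $w$ is bounded uniformly over all ballots and dimensions.

The fallback is a saturated version of the output rule of [7], and the use of tensor powers follows Krivine [10] and [8]. Sampling coordinates of a bounded representation is the approach of Chen, Kairouz and Özgür [11]. The three-way splitting goes back to Kashin and Krivine; see [12]. Unusually large report counts are also used as evidence of attack in [13].

The attackers' freedom to choose seeds is essential to the question. If the server could impose fresh independent seeds on them, one sign bit and the estimate $\sqrt{\pi/2}\sum_r\tilde g^{\,r}/K_0$ would be lossless, by the uniform law of large numbers.

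## 4 Performance Analysis

We first show that the votes are exact, then bound the distortion, and finally prove the converses.

### 4.1 Voting Analysis

**Theorem 1.** *In every dimension, the 32-bit encoder supports every ballot.*

*Proof.* Since $\lambda_h$ is affine in $h$, it suffices to condition on the unit vector $x$ and show that the vote has law $\lambda_x$. We need two lemmas.

**Lemma 1.** *We have $0<c<2/5$. For all unit vectors $x,u$,*
$$\mathbb E\big[\phi(\langle u,\tilde g_0\rangle)V_u\big]=\tfrac14(1+\langle x,u\rangle).$$

*Proof.* Write $A(t)=\sum_{n\text{ odd}}a_nt^n$. The coefficients are positive, with $\sum a_n=A(1)=1$ and $\sum na_n=A'(1)=4/\pi$. Hence
$$1+A(t)=\sum_na_n(1+t^n)=(1+t)(1+q(t)),\qquad q(t)=\sum_na_n\sum_{j=1}^{n-1}(-t)^j.$$
The series $q$ is nonzero and has no constant term. Its coefficients have absolute sum at most $4/\pi-1$. Expanding $1/(1+q)$ geometrically proves (2) on $[-1,1]$, with
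$$0<c\le\frac{4/\pi-1}{2-4/\pi}<0.377.$$

Put $t=\langle x,u\rangle$ and $\psi(z)=\mathbb E\operatorname{sign}(z+\xi)$. Then $\psi$ is odd and $\phi=(|\psi|+\psi)/2$. The variable $\psi(\langle u,g_0\rangle)$ is uniform on $[-1,1]$. The Gaussian sign-correlation formula gives
$$\mathbb E\big[\operatorname{sign}\langle x,g_0\rangle\,\psi(\langle u,g_0\rangle)\big]=\tfrac2\pi\arcsin(t/\sqrt2).$$
Thus $\mathbb E\phi(\langle u,\tilde g_0\rangle)=(1+A(t))/4$. By Fact 1, $\mathbb EV_u=1+\sum_jc_jt^j$. The two factors are independent, so (2) completes the proof. ∎

**Lemma 2.** *For every ballot and every $g$, we have $f_*(g)\ge F(g)^3/19$. Consequently $0\le w\le76$.*

*Proof.* Put $v=f_*(g)$ and $p=F(g)$. The event $S=\{f_*(G)\le v\}$ has probability $p$. Let $G'\in\{G,-G\}$ satisfy $f(G')=f_*(G)$. Because $\lambda$ has mean zero,
$$\sum_u\lambda(u)\langle u,G'\rangle_+=\frac12\sum_u\lambda(u)|\langle u,G\rangle|.$$

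The density of $|\langle u,G\rangle|$ is at most $\sqrt{2/\pi}$. Therefore
$$\mathbb E\big[\mathbf 1_S|\langle u,G\rangle|\big]\ge\int_0^\infty\big(p-z\sqrt{2/\pi}\big)_+dz=\sqrt{\frac\pi2}\,\frac{p^2}2.$$
Cauchy–Schwarz, applied jointly in $G$ and $u\sim\lambda$, now gives
$$\frac{\pi p^4}{32}\le\Big(\mathbb E\Big[\mathbf 1_S\sum_u\lambda(u)\langle u,G'\rangle_+\Big]\Big)^2\le\mathbb E[\mathbf 1_Sf_*(G)]\cdot\mathbb E\frac{\xi^2}{\phi(|\xi|)}.$$

The first factor on the right is at most $pv$. For the second, $\phi$ is concave and increasing on $[0,\infty)$, with $\phi(1)>0.68$. So for $z>0$,
$$\frac{z^2}{\phi(z)}\le\frac{\max(z,z^2)}{0.68}\le\frac{z^2+1/4}{0.68}.$$
The second factor is thus at most $1.25/0.68<1.84$. It follows that $v\ge\pi p^3/(32\cdot1.84)\ge p^3/19$. The bound on $w$ follows from $f\ge f_*$. ∎

We return to the theorem. For every report, including a forged one,
$$\tfrac57V_u\in[\tfrac37,1],\qquad 0\le\eta w\le76\eta<\tfrac14.$$
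So Step 1 uses a valid probability. The algorithm always outputs exactly one vote, which is the first condition in (1).

Next we compute the law $\Gamma_x$ of the fallback, run by itself on an honest report. Almost surely $\langle u,G\rangle\ne0$ for all $u\in\operatorname{supp}\lambda$. Both signs then occur, because $\lambda$ has mean zero. Hence $f_*(G)>0$, and $f_*$ is strictly increasing along the ray through $G$. In particular, $f_*(G)$ has no atoms.

Given $g_i$, index $i$ is therefore selected with probability $F(g_i)^3$. Since $F$ is even,
$$\Gamma_x(u)=\lambda(u)\,\mathbb E\big[w(\tilde g_0)\,\phi(\langle u,\tilde g_0\rangle)\big].\tag{5}$$

Given $x$, the three steps use independent parts of the report. By Lemma 1 and (5), Step 1 outputs $u$ with probability
$$\tfrac5{28}\lambda_x(u)-\eta\,\Gamma_x(u).$$
Both $\lambda_x$ and $\Gamma_x$ sum to one. So Step 2 is reached with probability $23/28+\eta=256\eta$, whatever $x$ is.

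Each trial in Step 2 outputs $u$ with probability $\lambda_x(u)/2$ and fails with probability $1/2$. Thus Step 2 contributes $255\eta\,\lambda_x(u)$, and Step 3 is reached with probability $\eta$. Since $255\eta=23/28$, the total probability of $u$ is
$$\tfrac5{28}\lambda_x(u)-\eta\Gamma_x(u)+\tfrac{23}{28}\lambda_x(u)+\eta\Gamma_x(u)=\lambda_x(u).\qquad∎$$

### 4.2 Weights Distortion

**Theorem 2.** *Let $W$ support every ballot, and let $\delta,\beta\in(0,1)$. There are $\mathcal F$ and $\tau$ such that, for all updates and attacks, the decoder based on (3) satisfies*
$$\|\hat h-\bar h\|\le(1+\delta)\bar\alpha+C_\delta\sqrt{\frac{d+\log(1/\beta)}K}$$
*with probability at least $1-\beta$. In particular, $\limsup_KR_K(W,\alpha)\le\bar\alpha$.*

*Proof.* Choose $\rho$ with $(1+2\rho)/(1-\rho)=1+\delta$, and put $n=\lceil\rho^{-2}\rceil$. Let $\mathcal N$ be a $\rho$-net of the unit sphere with at most $(3/\rho)^d$ points.

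For $(v_1,\dots,v_n)\in\mathcal N^n$, let $\bar v$ be the average and $a=\|\bar v\|$. Give each $v_i$ mass $1/(n(1+a))$. If $a>0$, also give $-\bar v/a$ mass $a/(1+a)$. This defines a ballot. Let $\mathcal F$ consist of these ballots, and set
$$\tau=\sqrt{\frac{\log\big((n+1)|\mathcal N|^n/\beta\big)}{2K_0}}.$$

*The true average is feasible.* Votes are nonnegative and at least $K_0$ users are honest. Hence the normalized sum in (3) is at least the average of $M_u^\lambda$ over the honest users. That average has mean $\lambda_{\bar h}(u)$. Hoeffding's inequality and a union bound give $\bar h\in\mathcal C$ with probability at least $1-\beta$.

*The feasible set is small.* Suppose $\mathcal C$ is nonempty. Let its smallest enclosing ball have center $\hat h$ and radius $R$, and put
$$H(u)=\max_{h\in\mathcal C}\langle h-\hat h,u\rangle.$$
Apply (3) to a maximizer for each $u$, and sum over $u$. Each report casts one vote and $\lambda$ has mean zero, so
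$$\sum_u\lambda(u)H(u)\le\frac K{K_0}-1+(n+1)\tau\le\bar\alpha+(n+1)\tau\qquad(\lambda\in\mathcal F).\tag{6}$$

Assume $R>0$. The center of a smallest enclosing ball lies in the convex hull of its contact points. Hence $H\ge0$, and some mean-zero law is supported on unit vectors $u$ with $\hat h+Ru\in\mathcal C$.

The average of $n$ independent samples from that law has mean squared norm $1/n$. So some such $u_1,\dots,u_n$ have an average of norm at most $\rho$; this is Maurey's sampling argument. Round each $u_i$ to a net point $v_i$. Then $a\le2\rho$ and $H(v_i)\ge R\langle u_i,v_i\rangle\ge R(1-\rho)$. For the resulting ballot, (6) gives
$$R\,\frac{1-\rho}{1+2\rho}\le\bar\alpha+(n+1)\tau.$$
Since $K_0\ge K/2$, this proves the bound.

The error never exceeds $2$. Taking $\beta=1/K$, then $K\to\infty$, and finally $\delta\to0$ proves the last claim. ∎

The encoder does not depend on $\alpha$, $\delta$ or $K$. The order $\sqrt{d/K}$ of the second term is already needed for constant-length messages without attackers [11]. The decoder, however, uses exponentially many ballots. The lattice variant avoids this at the price of a message length that depends on $\delta$.

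**Theorem 3.** *For every $\delta>0$ and every $d$, the scheme of Subsection 3.2 can be set up with messages of $O_\delta(1)$ bits and seeds of $\log_2d+O_\delta(1)$ bits, so that*
$$\mathbb E\|\hat h-\bar h\|\le(1+\delta)\bar\alpha+C_\delta\sqrt{d/K}$$
*for all updates and attacks. For fixed $\delta$, encoding and decoding take polynomially many arithmetic operations.*

*Proof.* We first construct the splitting.

**Lemma 3.** *Let $L=\lceil\rho^{-2}\rceil$. For some $N=O_\rho(d)$ there is an orthogonal splitting with $\dim E_0=d$ such that*
$$\|Pz\|_{(2)}\le\kappa\|z\|_{(1)}\quad\text{on }E_0\oplus E_1\text{ and on }E_0\oplus E_2.\tag{7}$$
*Moreover, for each $h\in\mathcal B$, some $z\in h+E_1$ has $\|z\|_{(\infty)}\le\kappa$.*

*Proof.* Take a uniformly random splitting in which $\dim E_1$ and $\dim E_2$ differ by at most one. Let $N$ be a sufficiently large multiple of $d$, the multiple depending only on $\rho$.

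Since $\|z_i\|\ge\|z_i\|_{\ell_1}/\sqrt L$, Fact 2(a) gives $\|z\|_{(2)}\le C_0\|z\|_{(1)}$ on both spaces in (7).

A standard Gaussian vector in $\mathbb R^L$ has expected norm at least $\sqrt{L-1}$. So the mean of $\|\cdot\|_{(1)}$ on the unit sphere of $\mathcal H$ is at least $\sqrt{1-1/L}\ge1-\rho^2$. Fact 2(b) then gives $\|a\|_{(1)}\ge(1-2\rho^2)\|a\|_{(2)}$ on $E_0$. The three events hold together with probability at least $0.7$.

Let $z$ lie in either space in (7), scaled so that $a=Pz$ has unit norm. Choose unit vectors $b_i$ with $a_i=\|a_i\|b_i$. Then $\|a-b\|_{(2)}^2=2-2\|a\|_{(1)}\le4\rho^2$, and
$$1=\langle z,b\rangle+\langle z,a-b\rangle\le\|z\|_{(1)}+2\rho\|z\|_{(2)}\le\kappa\|z\|_{(1)}.$$
This proves (7).

By (7), the functional $\langle h,\cdot\rangle$ on $E_0\oplus E_2$ has norm at most $\kappa$ with respect to $\|\cdot\|_{(1)}$. A Hahn–Banach extension is represented by some $z$ with $\|z\|_{(\infty)}\le\kappa$. It satisfies $z-h\perp E_0\oplus E_2$, that is, $z\in h+E_1$. ∎

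Assume that exactly $K_0$ users are honest. Let $\bar z$ be the average of their vectors $z(h^r)$, so that $\bar z\in E_0\oplus E_1$ and $P\bar z=\bar h$.

Let $\zeta_i$ and $\chi_i$ be the deviations of the honest parts of $n_i$ and $Y_i$ from their means $1/N$ and $\bar z_i/N$. By independence,
$$\mathbb E\zeta_i^2\le s_0^2,\qquad \mathbb E\|\chi_i\|^2\le\gamma^2s_0^2.$$
Let $\nu_i$ be the malicious part of $n_i$. Then $\sum_i\nu_i\le\bar\alpha$ and $|t_i-\nu_i|\le|\zeta_i|$. With $e_i=Y_i-\bar z_i/N$ and $D_i=|\zeta_i|+\|\chi_i\|/\gamma$, it follows that
$$\|e_i\|\le\gamma(t_i+D_i),\qquad\mathbb ED_i^2\le4s_0^2.$$

By (4), $(\hat z-\bar z)/N$ is the orthogonal projection of $e$ onto $E_0\oplus E_1$ for the inner product with weights $1/\omega_i$. Hence
$$\|\hat z-\bar z\|_{(1)}\le\Big(\sum_i\omega_i\Big)^{1/2}\Big(\sum_i\frac{\|e_i\|^2}{\omega_i}\Big)^{1/2}\le\frac\gamma2\sum_i\Big(2t_i+s_0+2D_i+\frac{D_i^2}{s_0}\Big).$$
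The last step uses the arithmetic–geometric mean inequality and $(t_i+D_i)^2/\omega_i\le t_i+2D_i+D_i^2/s_0$.

The right side has expectation at most $\gamma(\bar\alpha+6Ns_0)$. By (7),
$$\mathbb E\|\hat h-\bar h\|\le\kappa\gamma\big(\bar\alpha+6\sqrt{N/K_0}\big).$$
Choose $\rho$ so that $\kappa\gamma\le1+\delta$. The alphabet depends only on $\rho$. Encoding is a second-order cone program with slack $\rho$, and decoding is a least-squares problem. ∎

The seed in Theorem 3 is short enough to be transmitted, so this variant needs no per-user shared randomness.

### 4.3 Converse Results

Our lower bounds use a multi-hypothesis form of the standard mixture argument for Huber contamination; see [14].

**Lemma 4.** *Let $\lambda$ be a ballot. For each $u$ in its support, let $P_u$ be a law on $\mathcal B$ with mean $\mu_u$. Let $p_u$ be the density of a report whose update is drawn from $P_u$, with respect to a common dominating measure. If*
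$$\Lambda=\int\max_up_u<1+\bar\alpha,$$
*then $\liminf_KR_K(W,\alpha)\ge\sum_u\lambda(u)\langle u,\mu_u\rangle$.*

*Proof.* Under hypothesis $u$, make each user honest independently with probability $1/\Lambda$, with an update drawn from $P_u$. The other users report from the density proportional to $\max_vp_v-p_u$. Under every hypothesis, the reports are then i.i.d. with density $\max_vp_v/\Lambda$.

We may assume $\hat h\in\mathcal B$, since projection does not increase the error. The law of $\hat h$ does not depend on the hypothesis. Thus
$$\sum_u\lambda(u)\,\mathbb E\|\mu_u-\hat h\|\ge\sum_u\lambda(u)\langle u,\mu_u-\mathbb E\hat h\rangle=\sum_u\lambda(u)\langle u,\mu_u\rangle.$$
Since $1-1/\Lambda<\alpha$, at most $\alpha K$ users are malicious with probability tending to one. Under hypothesis $u$, also $\bar h\to\mu_u$ in probability. The errors are bounded, so the claim follows. ∎

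**Proposition 1.** *Every encoder, including uncompressed transmission, satisfies $\liminf_KR_K(W,\alpha)\ge\bar\alpha$.*

*Proof.* Take the uniform ballot on $\{u,-u\}$ and any $0<\theta<\bar\alpha$. Let $P_{\pm u}$ put mass $\theta$ at $\pm u$ and the rest at $0$. Then $\Lambda\le1+\theta$, so Lemma 4 gives the lower bound $\theta$. ∎

Together with Theorems 1 and 2, this shows that the 32-bit encoder meets R1 and R2. Exact voting is also necessary.

**Theorem 4.** *A $B$-bit encoder is lossless if and only if it supports every ballot.*

*Proof.* Sufficiency is Theorem 2 with Proposition 1. For necessity, suppose that $W$ does not support a ballot $\lambda$ with support $U$.

All laws $W_h$ have densities with respect to the product of $\pi$ and counting measure. The voting rules $(M_u)_{u\in U}$ form a weak\*-compact convex set in the corresponding space $L_\infty^U$. Each equation $\int M_u\,dW_h=\lambda_h(u)$ defines a closed subset. By compactness, the equations already fail on a finite set $X\subset\mathcal B$. Enlarge $X$ so that it contains $-U$.

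Let $\mathcal S\subset\mathbb R^{X\times U}$ be the compact convex set of arrays $(\int M_u\,dW_x)_{x,u}$. Let
$$\mathcal A=\Big\{(\lambda_x(u)+b_u)_{x,u}:\ \sum_ub_u=0\Big\}.$$
These sets are disjoint. Indeed, evaluating a common point at $x=-u$ gives $b_u\ge0$ for every $u$. Then $b=0$, contrary to the choice of $X$.

Strict separation gives an array $(P_u(x))$ whose pairing is constant on $\mathcal A$ and exceeds its maximum on $\mathcal S$. Constancy means that $\sum_xP_u(x)$ does not depend on $u$. Adding one constant to all entries shifts both sides equally. After adding a large constant and rescaling, the $P_u$ are therefore probability laws on $X$, as close to uniform as we wish.

In the notation of Lemma 4, the maximum over $\mathcal S$ is $\Lambda$. Hence
$$\Lambda<1+\sum_u\lambda(u)\langle u,\mu_u\rangle,\qquad 1\le\Lambda\le\sum_x\max_uP_u(x)<2.$$
Choose $\alpha<1/2$ with $\Lambda-1<\bar\alpha<\sum_u\lambda(u)\langle u,\mu_u\rangle$. By Lemma 4, $W$ is not lossless. ∎

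Finally, we quantify the loss of very short messages. Let $\ell_n=\mathbb E|x_1|$ for $x$ uniform on the unit sphere of $\mathbb R^n$, so that $n\ell_n^2\to2/\pi$.

**Theorem 5.** *Let $3\le n\le d$, and put $k_1=1$ and $k_2=3/2$. If $B\in\{1,2\}$ and $\bar\alpha\le k_B\ell_n^2$, then every $B$-bit encoder satisfies*
$$\liminf_KR_K(W,\alpha)\ge\frac{\bar\alpha}{k_B\,n\ell_n^2}.$$
*As $n\to\infty$, the factor multiplying $\bar\alpha$ tends to $\pi/2$ for one bit and to $\pi/3$ for two bits.*

*Proof.* Let $x$ be uniform on the unit sphere of an $n$-dimensional subspace, and put $z_{s,m}=\mathbb E[x\,W(m\mid s,x)]$. We claim that for every seed,
$$\sum_m\|z_{s,m}\|\le k_B\ell_n.\tag{8}$$
Choose unit vectors $e_m$ with $z_{s,m}=\|z_{s,m}\|e_m$. The sum in (8) is at most $\mathbb E\max_m\langle x,e_m\rangle$. Also $\sum_mz_{s,m}=0$. For $B=1$ we may thus take the two vectors $e_m$ opposite, which gives (8).

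For $B=2$ we may take all four vectors in a three-dimensional subspace. The projection of $x$ onto it is $T\Theta$, where $\Theta$ is a uniform unit vector independent of $T\ge0$. Each $\langle\Theta,e_m\rangle$ is uniform on $[-1,1]$. Hence $\mathbb ET=2\ell_n$, and
$$\mathbb E\max_m\langle\Theta,e_m\rangle\le\tfrac12+\sum_m\mathbb E\big(\langle\Theta,e_m\rangle-\tfrac12\big)_+=\tfrac34.$$
This proves (8).

For a unit vector $u$ in the $n$-dimensional subspace and $\theta\in(0,1)$, let $P_{\pm u}$ have density $1\pm\theta\langle u,x\rangle$ on its sphere. The means are $\pm\theta u/n$, and
$$\Lambda=1+\theta\,\mathbb E_s\sum_m|\langle u,z_{s,m}\rangle|.$$
Averaging over $u$ and using (8), we find a $u$ with $\Lambda\le1+\theta k_B\ell_n^2$. Apply Lemma 4 to the uniform ballot on $\pm u$, and let $\theta$ increase to $\bar\alpha/(k_B\ell_n^2)$. ∎

**Corollary 1.** *Let $B^*(d)$ be the least message length of a lossless encoder. Then $B^*(d)\le32$ for all $d$, and $B^*(d)\ge3$ for $d\ge11$.*

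*Proof.* The upper bound follows from Theorems 1 and 4. For the lower bound, $\ell_{11}=63/256$, so $11\ell_{11}^2=43659/65536<2/3$. Theorem 5 with $n=11$ then excludes one and two bits. ∎

## 5 Conclusions

For updates in a Euclidean ball, the cost of compression to worst-case Byzantine bias vanishes at a message length that does not depend on the model. Thirty-two bits attain the uncompressed bias exactly, even against users who choose their seeds, while two bits do not in high dimension. This property is equivalent to exact voting on every ballot. A lattice-coded scheme approaches the same bias in polynomial time.

We did not optimize the number 32, and the value of $\sup_dB^*(d)$ between 3 and 32 remains open. We also do not know whether an exactly lossless encoder of constant length admits a polynomial-time decoder.
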